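\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xb}{\pmb{x}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}

\begin{document}

\title{Minimum-Locality Index Codes for Three Receiver Unicast Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An index code has \emph{locality one} if no receiver reads more codeword symbols than the number of message symbols it must recover. Joy and Natarajan showed that, for unicast problems with at most three receivers and messages of equal length, clique covering has the smallest broadcast rate among all zero-error codes of locality one, linear or not. Their proof uses the strong perfect graph theorem, a classification of induced subgraphs of a twelve-vertex digraph, and two separate converses. We derive the same result from two short lemmas: an induction on the number of messages, and a count of the codeword symbols that depend on each message. The proof uses no entropy and no external theorem, and it allows any number of messages. Adding Hall's theorem, we also show that in the same model the optimal rate at locality one is the fractional clique covering number for unicast problems with any number of receivers.
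\end{abstract}

\section{Introduction} \label{sec:intro}

In index coding~\cite{BK,BBJK}, one broadcast serves several receivers, each of which already holds some of the messages and asks for some of the others. A short codeword saves channel uses, but it may force a receiver to read many symbols for each one it decodes. The number of symbols read per decoded symbol is called \emph{locality}~\cite{HL,NKL}. It is never less than one, and this paper concerns the best rate possible when it equals one.

A \emph{unicast problem} $\Bc$ has messages $\xb_1,\dots,\xb_N$ and receivers $u_1,\dots,u_n$. Receiver $u_i$ demands the messages indexed by $W_i$ and knows those indexed by $K_i\subseteq[N]\setminus W_i$. The sets $W_1,\dots,W_n$ are disjoint, possibly empty, and have union $[N]$. If all of them are singletons, the problem is \emph{single unicast}.

For single unicast problems, Haviv and Langberg~\cite{HL} remarked that clique covering is optimal among scalar linear codes of locality one. Natarajan, Krishnan and Lalitha~\cite{NKL} proved that fractional clique covering is optimal among all codes of locality one; see also~\cite{NKLD}. This does not apply directly when $u_i$ demands several messages, since $u_i$ may use all of its observations to decode each of them. Joy and Natarajan~\cite[Theorem~6]{JN} settled the case $n\le3$: the optimal rate is the clique covering number of an undirected graph $G_u$ on the messages.

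The only earlier proof of this theorem known to us is the one in~\cite{JN}. It places the problem inside a fixed problem with twelve messages, and obtains the perfectness of $G_u$ from the strong perfect graph theorem. It then lists the subproblems for which the maximum acyclic induced subgraph bound falls short of the clique covering number, and treats these by a separate entropy argument.

We give a proof that needs none of these steps. We attach to each message the codeword symbols that its receiver reads \emph{and that depend on this message}. Counting these symbols shows that the rate at locality one is at least the independence number of $G_u$, for every unicast problem and with no exceptional cases. For $n\le3$, a short induction produces a clique cover of that size.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:prelim} contains the induction. Section~\ref{sec:main} proves the theorem of~\cite{JN}, and closes with an extension to more receivers on which the main proof does not rely.

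\emph{Notation:} We write $[N]=\{1,\dots,N\}$, $\xb_J=(\xb_a,\,a\in J)$ and $\cb_R=(c_t,\,t\in R)$. Messages are often identified with their indices.

\section{System Model and Background} \label{sec:model}

\subsubsection*{The graph of a unicast problem}

The \emph{underlying undirected side information graph} $G_u$ of $\Bc$ has vertex set $[N]$. Vertices $a\in W_i$ and $b\in W_j$ are adjacent exactly when
\begin{equation} \label{eq:adj}
a\in K_j \quad\text{and}\quad b\in K_i .
\end{equation}
In particular, each $W_i$ is an independent set. This is the graph that~\cite{JN} obtains by splitting each $u_i$ into $|W_i|$ receivers with one demand each. Deleting messages from $\Bc$ leaves a unicast problem whose graph is $G_u$ with those vertices deleted.

\subsubsection*{Codes and their locality}

The model is that of~\cite{JN}. Each message ranges over $\Ac^m$, where $\Ac$ is a finite alphabet of size $q\ge2$. An arbitrary encoding function maps the messages to a codeword $\cb\in\Ac^\ell$, and the \emph{rate} is $\ell/m$. Receiver $u_i$ reads a fixed set of positions $R_i\subseteq[\ell]$. The code is \emph{valid} if each $u_i$ has a decoder that returns $\xb_{W_i}$ from $(\cb_{R_i},\xb_{K_i})$ for all values of the messages.

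\begin{definition}
A valid code has \emph{locality one} if $|R_i|\le m|W_i|$ for all $i$. The infimum of the rates of such codes for $\Bc$, over all $m\ge1$, is denoted by $\beta_{\Bc}^*(1)$.
\end{definition}

\subsubsection*{Graph parameters}

The independence number $\alpha(G_u)$ is the largest size of an independent set. The clique covering number $\bar\chi(G_u)$ is the least number of cliques that partition the vertices.

\section{Technical Preliminaries} \label{sec:prelim}

The number of receivers matters only in the following lemma. Its proof removes a clique whose deletion lowers the independence number. This is a standard device for perfect graphs; compare, in complementary form, Berge and Duchet~\cite{BD}.

\begin{lemma} \label{lem:cover}
Every unicast problem with $n\le3$ satisfies $\bar\chi(G_u)\le\alpha(G_u)$.
\end{lemma}
\begin{proof}
We may take $n=3$ by adding receivers that demand nothing. We use induction on $N$, the case $N=0$ being trivial.

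Suppose that each receiver knows every message it does not demand. Then, for each $k$, the $k$th elements of $W_1,W_2,W_3$ (those that exist) form a clique. Hence $\bar\chi(G_u)\le\max_i|W_i|\le\alpha(G_u)$.

Otherwise, after renumbering the receivers, there is a message $a\in W_1\setminus K_3$. If $a$ is isolated, its deletion lowers both $\bar\chi$ and $\alpha$ by one, and induction applies. If not, choose a neighbor $b$ of $a$, outside $K_3$ if possible.

Let $b'$ be any neighbor of $a$. Since $a\notin K_3$, both $b$ and $b'$ lie in $W_2\cap K_1$. By the choice of $b$, if $b\in K_3$ then $b'\in K_3$. So $b$ and $b'$ are demanded by the same receiver, and whoever knows $b$ also knows $b'$. By~\eqref{eq:adj},
\begin{equation} \label{eq:nested}
\text{every neighbor of $b$ is a neighbor of $b'$.}
\end{equation}

Let $I$ be a largest independent set of $H=G_u-\{a,b\}$. If $I$ contains no neighbor of $a$, then $I\cup\{a\}$ is independent. If $I$ contains a neighbor $b'$ of $a$, then $I\cup\{b\}$ is independent by~\eqref{eq:nested}. Since $\{a,b\}$ is a clique, induction gives
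\[
\bar\chi(G_u)\le\bar\chi(H)+1\le|I|+1\le\alpha(G_u). \qedhere
\]
\end{proof}

\section{Optimal Index Codes of Locality One} \label{sec:main}

\subsection{Three or fewer receivers}

\begin{theorem}[Joy and Natarajan~\cite{JN}] \label{thm:main}
Every unicast problem $\Bc$ with at most three receivers satisfies $\beta_{\Bc}^*(1)=\bar\chi(G_u)$.
\end{theorem}

In~\cite{JN} the theorem is stated for problems $\Bc_S^*$, $S\subseteq[12]$. These are the three receiver problems in which no two messages have both the same demanding receiver and the same set of receivers that know them. Theorem~\ref{thm:main} includes all of these, and we do not need this normalization.

\subsubsection{Proof of achievability}

We use the clique covering code of Birk and Kol~\cite{BK}. Identify $\Ac$ with $\mathbb{Z}_q$, take $m=1$, partition $[N]$ into $\bar\chi(G_u)$ cliques, and send the sum of the messages in each clique. For each $a\in W_i$, receiver $u_i$ reads the sum containing $\xb_a$ and subtracts the other terms, which it knows by~\eqref{eq:adj}. The code has locality one and rate $\bar\chi(G_u)$.

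\subsubsection{Proof of converse}

Fix a valid code of locality one. Say that $c_t$ \emph{depends on} $\xb_a$ if there are two message tuples that differ only in $\xb_a$ and give different values of $c_t$. For $a\in W_i$ and $J\subseteq W_i$, put
\[
Q_a=\{t\in R_i : c_t \text{ depends on } \xb_a\},\qquad
Q_J=\bigcup_{a\in J}Q_a .
\]

\begin{lemma} \label{lem:count}
For a valid code of locality one for a unicast problem with any number of receivers:
\begin{enumerate}
\item[(i)] $|Q_J|\ge m|J|$ whenever $J\subseteq W_i$;
\item[(ii)] if $a\in W_i$, $b\in W_j$, $i\ne j$ and $Q_a\cap Q_b\ne\emptyset$, then $a$ and $b$ are adjacent in $G_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix the messages outside $J$, and let $\xb_J$ run through its $q^{m|J|}$ values, changing one message at a time. Neither $\xb_{K_i}$ nor $\cb_{R_i\setminus Q_J}$ changes. Since $u_i$ recovers $\xb_J$, the vector $\cb_{Q_J}$ takes $q^{m|J|}$ different values. Hence $|Q_J|\ge m|J|$.

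(ii) For each fixed $\xb_{K_i}$, the decoder of $u_i$ maps the $q^{|R_i|}$ strings in $\Ac^{R_i}$ onto the $q^{m|W_i|}$ values of $\xb_{W_i}$. As $|R_i|\le m|W_i|$, this map is a bijection. Inverting it shows that
\begin{equation} \label{eq:function}
\cb_{R_i} \text{ is a function of } \xb_{W_i\cup K_i}.
\end{equation}
Now let $t\in Q_a\cap Q_b$. Then $t\in R_i$ and $c_t$ depends on $\xb_b$, so $b\in W_i\cup K_i$ by~\eqref{eq:function}. Since $b\notin W_i$, we get $b\in K_i$. By symmetry $a\in K_j$.
\end{proof}

Let $I$ be a largest independent set of $G_u$. By Lemma~\ref{lem:count}(ii), the sets $Q_{I\cap W_i}$, $i\in[n]$, are pairwise disjoint subsets of $[\ell]$. Lemma~\ref{lem:count}(i) and Lemma~\ref{lem:cover} therefore give
\[
\frac{\ell}{m}\ge\sum_i\frac{|Q_{I\cap W_i}|}{m}
\ge\sum_i|I\cap W_i|=\alpha(G_u)\ge\bar\chi(G_u).
\]
This proves Theorem~\ref{thm:main}. \hfill$\square$

\smallskip
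Fact~\eqref{eq:function} is not new: it is derived by entropy in~\cite[Lemma~3]{NKL} and in the proof of~\cite[Lemma~5]{JN}. Bounding the length through disjoint sets of positions is also the method of~\cite{NKL}, and~\cite[Section~III-B]{NKLD} explains it for scalar linear single unicast codes by asking which messages occur in a symbol. Those arguments, and the one in~\cite{JN}, show that entire sets $R_i$ are disjoint. The change made here is to use the subsets $Q_{I\cap W_i}$, which are disjoint even when the $R_i$ overlap.

\subsection{Any number of receivers}

Call a list of $\ell$ cliques (repeated or empty ones allowed) an \emph{$m$-fold cover} if every vertex lies in exactly $m$ of them. The fractional clique covering number $\bar\chi_f(G_u)$ is the infimum of $\ell/m$ over such covers. Lemma~\ref{lem:count} extends the single unicast result~\cite[Theorem~1]{NKL} to receivers with several demands. For this we use Hall's theorem~\cite{Hall}: a finite family of finite sets has distinct representatives if, for every $k$, any $k$ of its members together contain at least $k$ elements.

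\begin{theorem} \label{thm:general}
Every unicast problem $\Bc$ satisfies $\beta_{\Bc}^*(1)=\bar\chi_f(G_u)$.
\end{theorem}
\begin{proof}
Achievability is by the known fractional clique covering code~\cite{BKL,NKL}. Given an $m$-fold cover by $\ell$ cliques, assign the $m$ symbols of $\xb_a$ to the $m$ cliques containing $a$, one to each. Send the sum of the symbols assigned to each clique. As before, each demanded symbol is decoded from one sum, so the locality is one and the rate is $\ell/m$.

Conversely, take a valid code of locality one. For each $i$, form the family consisting of $m$ copies of $Q_a$ for every $a\in W_i$. A subfamily that involves the messages in $J\subseteq W_i$ has at most $m|J|$ members and has union $Q_J$, so Hall's condition holds by Lemma~\ref{lem:count}(i). We obtain sets $P_a\subseteq Q_a$ of size $m$ that are pairwise disjoint as $a$ ranges over any one $W_i$. For $t\in[\ell]$, the members of $C_t=\{a: t\in P_a\}$ are thus demanded by different receivers, and $C_t$ is a clique by Lemma~\ref{lem:count}(ii). Hence $C_1,\dots,C_\ell$ is an $m$-fold cover, and $\ell/m\ge\bar\chi_f(G_u)$.
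\end{proof}

Fractional covers are needed as soon as $n=4$. Let the pairs $(W_i,K_i)$ be
\begin{gather*}
(\{1,3\},\{2,4,5\}),\quad(\{2\},\{1,3\}),\\
(\{4\},\{3,5\}),\quad(\{5\},\{1,4\}).
\end{gather*}
Then $G_u$ is the cycle on $1,2,3,4,5$. Its five edges form a $2$-fold cover, so $\beta_{\Bc}^*(1)\le5/2<3=\bar\chi(G_u)$. Thus ``three'' cannot be replaced by ``four'' in Theorem~\ref{thm:main}.

\section{Conclusion}

The theorem of Joy and Natarajan follows from one induction and one counting lemma. With Hall's theorem, the counting lemma also determines the optimal rate at locality one for every unicast problem. The argument rests on the decoders being bijections once the side information is fixed, so it does not address localities greater than one.

\end{document}
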